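# When Do Threshold Policies Survive the Budget Constraint in Partially Observable Restless Bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a partially observable restless bandit in which activating an arm reveals its state. Threshold theorems for this model concern a single arm with a constant subsidy. We ask whether the structure persists in the original problem with a hard budget: can a better belief about an arm make it optimal to stop selecting that arm? We characterize exactly the arms for which this never happens, whatever the other arms and the budget. If $w$ is the value of always activating minus the value of never activating, the condition is that $w$ and $w-\beta(P^0+P^1)w$ are nondecreasing. For a two-state arm with action-independent transitions and correlation $\rho\ge0$, it reads $\beta\rho\le1/2$, although the subsidized problem needs no condition. We then identify the only system size that is exempt. Two heterogeneous arms of this kind have a monotone switching curve at every discount factor, and a third arm or a third state can destroy it.

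## I. Introduction

In a restless multi-armed bandit (RMAB), a controller activates $B$ of $N$ independent Markov arms in each slot. In the partially observable model (PO-RMAB) considered here, the state of an arm is seen only when the arm is activated, so decisions are based on beliefs. Whittle's relaxation [3] replaces the budget by a constant subsidy for passivity and leaves one problem for each arm.

Krishna, Meshram and Kaza [1] study this single-arm problem for $M$ states. They give Lipschitz conditions under which its optimal policy is of threshold type in the monotone likelihood ratio (MLR) order. In their wildlife monitoring application, this says that a location worth monitoring remains so when the evidence of activity there becomes stronger.

The controller, however, competes for slots against other arms, and the resulting price varies with time and with earlier decisions. We therefore ask: *which arms keep their threshold structure in the optimal policy of the constrained problem?*

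### A. Related Work

**Threshold policies for a subsidized arm:** Liu and Zhao [4] prove threshold structure and indexability for two-state arms with action-independent transitions, at every discount factor. Sufficient conditions are given in [5] for action-dependent transitions, in [6] for noisy observations, and in [1], [2] for more than two states. A recent verification framework for scalar states is [7]. Conditions for MLR monotonicity in a general partially observed problem go back to [8].

**The constrained problem:** Structural results here mostly show that the myopic policy is optimal. This holds for identical positively correlated two-state arms [9], [10], and for identical multi-state arms under ordering and reward-separation conditions [11]. Discount-dependent sufficient conditions are studied in [12]. Convexity is used in [13] to describe decision regions for power allocation over two identical channels. We know of no earlier necessary and sufficient condition for threshold structure under a hard budget, and no switching-curve theorem for two arms with arbitrary, different rewards and positive correlations.

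Our sufficiency proof refines an idea used in [1], [5], [11], [12], which is to bound the sensitivity of the value function to one belief. The last step in the proof of Theorem 3 parallels the indexability property established in [4].

### B. Our Contributions

1. **An exact criterion:** For any number of states and action-dependent transitions, we characterize the arms that have threshold structure in every system (Theorem 1). For action-independent arms, the criterion remains necessary when the competitors are also action-independent (Theorem 2).
2. **Explicit sharp conditions:** For two-state arms the boundary is $\beta\rho=1/2$ (Proposition 1). For random walks with linear rewards, the range $\beta\le1/M$ allowed by [1, Theorem 2] becomes $\beta\le1/2$, now for the constrained problem (Corollary 1).
3. **The exceptional system size:** Two action-independent two-state arms always have a monotone switching curve (Theorem 3). No other system size has this guarantee (Corollary 2).

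Section II gives the model. Section III treats arbitrary systems, and Section IV treats two arms. Section V contains an explicit three-arm counterexample, and Section VI concludes. The longer proofs are in the Appendix.

## II. Mathematical Model

An arm has states $0,\dots,M-1$, transition matrices $P^0,P^1$ and reward vectors $r^0,r^1$, where action $1$ is active. Put $\delta=r^1-r^0$. Different arms may have different data and different numbers of states.

An arm is *regular* if it satisfies Assumptions 1–4 of [1]: the vectors $r^0,r^1,\delta$ are nondecreasing, and $P^0,P^1$ are TP2, meaning that all their $2\times2$ minors are nonnegative. A *sensing arm* is a regular arm with $P^0=P^1=P$. An arm is *birth–death* if its matrices are tridiagonal.

### A. Belief Update

Beliefs are row vectors, and $e_i$ is the point mass at $i$. Passivity takes $\omega$ to $\omega P^0$. Activation takes it to $\Gamma_i=e_iP^1$ with probability $\omega_i$. For two states, we identify a belief with the probability of state $1$.

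We write $\omega\preceq_{\rm MLR}\omega'$ if $\omega_i\omega'_j\ge\omega_j\omega'_i$ for all $i<j$. This implies the stochastic order $\omega\preceq_{\rm st}\omega'$, which means that $\omega h\le\omega'h$ for every nondecreasing vector $h$. A transition matrix is *stochastically monotone* if it maps nondecreasing vectors to nondecreasing vectors. TP2 transition matrices have this property.

### B. Problem Formulation

A *system* consists of $N$ independent arms, a discount factor $\beta\in(0,1)$ and a budget $1\le B\le N-1$. Exactly $B$ arms are activated in each slot, and the expected discounted total reward is maximized.

Let $\omega$ be the belief of arm 1 and $\xi$ the beliefs of the other arms. The optimal value is $V=\max_{\mathbf a}Q(\cdot\,;\mathbf a)$, where

$$Q(\omega,\xi;\mathbf a)=\omega r^{a_1}+R(\xi,\mathbf a)+\beta\,\mathbb E\,V(\omega^+,\xi^+).\tag{1}$$

Here $R$ is the expected reward of the other arms. The updated beliefs $\omega^+$ and $\xi^+$ are independent, and the law of $\xi^+$ does not depend on $\omega$. The *activation advantage* of arm 1 is

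$$\Delta(\omega,\xi)=\max_{\mathbf a:\,a_1=1}Q(\omega,\xi;\mathbf a)-\max_{\mathbf a:\,a_1=0}Q(\omega,\xi;\mathbf a).$$

**Definition 1.** Arm 1 has a *reversal* if $\Delta(\omega,\xi)>0>\Delta(\omega',\xi)$ for some $\xi$ and some $\omega\preceq_{\rm MLR}\omega'$. Otherwise the system is *of threshold type* in arm 1. For a given $\beta$, an arm is *robust* if it has no reversal in any system.

There is no reversal exactly when some optimal policy activates arm 1 on an MLR-increasing set for each $\xi$. One can take the upward closure of $\{\Delta(\cdot,\xi)>0\}$.

The subsidized problem is the case of a single one-state competitor with active reward $\lambda$ and passive reward $0$. For a sensing arm, the accumulated $r^0$ does not depend on the policy, so we may take $r^0=0$ and $r^1=\delta$.

**Remark 1.** In [1], at most $B$ arms are activated. Adding $B$ arms with zero rewards reduces that convention to ours, so robust arms are covered under both. Our counterexamples transfer to it after a large common constant is added to all active rewards. Theorem 3 transfers when both arms have $\delta\ge0$, since idling is then dominated by either activation, by convexity of $V$ in each belief.

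## III. Threshold Structure in Arbitrary Systems

### A. An Exact Criterion

Let $v^a=(I-\beta P^a)^{-1}r^a$ be the value of using action $a$ forever. Define

$$w=v^1-v^0,\qquad z=w-\beta(P^0+P^1)w.$$

We will use the identities

$$r^1+\beta P^1v^0=v^1-\beta P^1w,\qquad r^0+\beta P^0v^1=v^0+\beta P^0w.\tag{2}$$

They show that $z$ is the value of the action sequence $1,0,0,\dots$ minus that of $0,1,1,\dots$.

**Theorem 1 (Characterization of Robust Arms).** *Suppose $P^0$ and $P^1$ are stochastically monotone. The following are equivalent.*

*(a) In every system, $\Delta(\cdot,\xi)$ is nondecreasing in the stochastic order for every $\xi$.*

*(b) The arm is robust.*

*(c) The arm has no reversal in any two-arm system whose second arm is a regular birth–death arm with at most four states.*

*(d) The vectors $w$ and $z$ are nondecreasing.*

*Proof.* See Appendix A. ∎

Checking (d) requires solving two $M\times M$ linear systems, and no dynamic programming over beliefs.

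**Remark 2.** For a regular arm, let $m_\delta=\min_i(\delta_{i+1}-\delta_i)$, and let $S_R$ be the larger of the spans of $r^0$ and $r^1$. The condition

$$m_\delta\ge\frac{\beta}{1-\beta}S_R\tag{3}$$

of [1, Theorem 2] implies (d). Indeed,

$$w=\delta+\beta P^1v^1-\beta P^0v^0,\qquad z=\delta+\beta P^1v^0-\beta P^0v^1,$$

and each $v^a$ is nondecreasing with span at most $S_R/(1-\beta)$. Thus (3) also gives threshold structure in the constrained problem.

### B. Special Cases and Interpretations

**Common transition matrix.** The competitors used to prove Theorem 1 react physically to being activated. The next result shows that, for a sensing arm, competition for information alone forces the same criterion.

**Theorem 2 (Sensing Arms).** *A sensing arm is robust if and only if*

$$\delta-\sum_{k\ge1}\beta^kP^k\delta\quad\text{is nondecreasing.}\tag{4}$$

*If (4) fails, the arm has a reversal in a two-arm system whose second arm is a four-state birth–death sensing arm.*

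*Proof.* See Appendix B. ∎

**Two states.** Let $\rho=P_{11}-P_{01}\ge0$ and $\delta_1>\delta_0$. The increment of the vector in (4) is $(\delta_1-\delta_0)(1-2\beta\rho)/(1-\beta\rho)$. Hence the arm is robust if and only if

$$\beta\rho\le\tfrac12 .$$

For $r^0=0$, this is precisely the common-matrix Lipschitz condition of [1, Section IV-B]. By [4], that condition is superfluous for a subsidized two-state arm. It is sharp for the constrained problem, already in very small systems.

**Proposition 1 (Small Competitors).** *Consider a two-state sensing arm with $\delta_1>\delta_0$, $P_{11}<1$ and $\beta\rho>1/2$. It has a reversal*

*(i) in a system with $N=2$ whose second arm is a three-state birth–death sensing arm, and*

*(ii) in a system of three two-state sensing arms with $B=2$.*

*Proof.* See Appendix C. ∎

### C. One-Step Random-Walk Transitions

As in [1], suppose that under action $a$ the state moves up with probability $p_a$ and down with probability $q_a$, where $p_a+q_a\le1$. Moves out of the state space are suppressed. Put $p=p_0+p_1$ and $q=q_0+q_1$.

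**Corollary 1.**

*(i) Let $p,q>0$. There exist rewards for which the arm is robust and $w$ is nonconstant if and only if*

$$\beta\Big(2-p-q+2\sqrt{pq}\,\cos\frac{\pi}{M}\Big)\le1.\tag{5}$$

*(ii) Let $P^0=P^1$ and $\delta_i=\delta_0+mi$ with $m>0$. If $\beta\le1/2$, the arm is robust for every $M$. If $\beta>1/2$, it fails to be robust for all sufficiently large $M$.*

*Proof.* We pass to increments, as is standard for monotone chains [14]. Write $(\nabla h)_i=h_{i+1}-h_i$. Then $\nabla(P^ah)=D_a\nabla h$, where $D_a$ is the tridiagonal matrix of order $M-1$ with diagonal $1-p_a-q_a$, superdiagonal $p_a$ and subdiagonal $q_a$. Since $D_a\ge0$, Theorem 1 applies, and (d) becomes

$$\nabla w\ge0,\qquad\nabla w\ge\beta(D_0+D_1)\nabla w.$$

The irreducible Toeplitz matrix $D_0+D_1$ has the bracket in (5) as its Perron eigenvalue. Multiplying by its positive left eigenvector shows that (5) is necessary when $\nabla w\ne0$. Conversely, take $\nabla w$ to be its positive right eigenvector, and set $r^0=0$ and $r^1=(I-\beta P^1)w$.

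In (ii), criterion (d) is $\sum_{k\ge1}\beta^kD_0^k\mathbf 1\le\mathbf 1$. We have $D_0^k\mathbf 1\le\mathbf 1$, with equality at indices at distance at least $k$ from both ends. So the largest entry of the sum is at most $\beta/(1-\beta)$, and tends to this value as $M\to\infty$. ∎

When (5) fails, no reward margin can help: only arms with constant $w$ are robust. For comparison with (ii), nondecreasing rewards satisfy $S_R\ge(M-1)m_\delta$. Condition (3) with $S_R>0$ therefore forces $\beta\le1/M$.

## IV. Two Arms with Two States

Proposition 1 leaves one system size open. In that case no restriction on $\beta$ is needed, and the arms may differ in both rewards and transition probabilities.

**Theorem 3 (Monotone Switching Curve).** *Consider two two-state sensing arms with beliefs $x$ and $y$, budget $B=1$ and any $\beta\in(0,1)$. Then*

$$\Delta(x,y)>0,\quad x'\ge x,\quad y'\le y\quad\Longrightarrow\quad\Delta(x',y')\ge0.\tag{6}$$

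*Consequently, there is a nondecreasing function $\vartheta$ such that arm 1 is optimal when $y<\vartheta(x)$ and arm 2 is optimal when $y>\vartheta(x)$.*

*Proof.* See Appendix D. ∎

Giving one arm a constant reward recovers the threshold property of [4] for nonnegative correlation.

**Corollary 2 (Classification by Size).** *Fix $N\ge2$, $1\le B\le N-1$ and state-space sizes $M_1,\dots,M_N\ge2$. All systems of sensing arms with these sizes are of threshold type in every arm, for every $\beta$, if and only if $N=M_1=M_2=2$.*

*Proof.* Sufficiency is Theorem 3. Proposition 1 and Section V give reversals for two arms of sizes $2$ and $3$, and for three two-state arms with $B=2$ or $B=1$.

Every other case follows from these by two operations. First, we can append absorbing top states that have zero initial probability and the rewards of the old top state. Second, we can add arms with a very negative constant active reward, or with a very large one together with one more unit of budget. Both operations preserve regularity and the reversal. ∎

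## V. Numerical Illustration

A reversal can occur with three Gilbert–Elliott channels, one of which is sensed in each slot. Take $\beta=0.9$ and $B=1$. An arm pays only when it is activated in state $1$, and the three payments are $1$, $11$ and $0.8$. Arms 1 and 2 never change state. Arm 3 moves from $1$ to the absorbing state $0$ with probability $1/2$. The initial beliefs are $(x,\,0.01,\,1)$. The action values are as follows.

| | Activate arm 1 | Activate arm 2 | Activate arm 3 |
|---|---|---|---|
| $x=0.98$ | $>\mathbf{9.8381}$ | $9.837632$ | $\le9.809$ |
| $x=1$ | $10.009$ | $\mathbf{10.01}$ | $9.809$ |

To verify them, suppose first that arm 1 is known to be good. Arm 3 is then useless, and trying arm 2 at time $t$ gives $10+0.01\,\beta^t$. So $V(1,0.01,\cdot)=10.01$, which yields the second row. This value bounds $V(x,0.01,\cdot)$ for every $x$, which yields the last column.

Next, $V(0,0,\frac14)=0.2/0.55=4/11$. At beliefs $(0.98,0,\frac12)$, arm 1 gives $9.8+0.018\cdot\frac4{11}$, while the other actions give at most $9.4$. Hence at $x=0.98$ the value of starting with arm 2 is

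$$1.1+0.891\big(9.8+0.018\cdot\tfrac4{11}\big)=9.837632 .$$

Finally, from $(0,0.01,\frac12)$, use arm 3 until it is found bad and then use arm 2 forever. This earns $(0.4+0.45\cdot1.1)/0.55=179/110$. So starting with arm 1 gives at least

$$0.98\cdot10.009+0.018\cdot\tfrac{179}{110}>9.8381 .$$

Thus arm 1 is the unique optimal choice when it is probably good, and is not optimal when it is certainly good. Any doubt about arm 1 has to be resolved early, while the fallback arm 3 is still valuable. The inequalities are strict, so the reversal persists under small perturbations that make all transition probabilities positive.

## VI. Conclusion

Threshold structure at every subsidy does not imply threshold structure under a hard budget. An arm keeps it in every system exactly when two open-loop comparisons are monotone in the state: always against never, and only now against only later. Among systems of sensing arms, two arms with two states each is the only size that needs no further condition.

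Two questions remain open. For two-state sensing arms with $B=1$, our results place the infimum of the discount factors that allow a reversal in $[0.5,0.9]$, but do not determine it. We also have not bounded the reward lost by the best threshold policy when reversals occur.

## Appendix

All competitors constructed below have passive reward zero. A nonnegative matrix is TP2 if, for $i<k$, every column in the support of row $i$ is at most every column in the support of row $k$. This covers all the competitors with more than two states.

### A. Proof of Theorem 1

The implications (a) ⇒ (b) ⇒ (c) are immediate.

**(d) ⇒ (a).** Write $F\sqsubseteq G$ if $G-F$ is nondecreasing in $\omega$ for the stochastic order, for each $\xi$. Suppose that a bounded function $U$ satisfies

$$\omega v^0\sqsubseteq U\sqsubseteq\omega v^1.\tag{7}$$

Form the action values (1) with $U$ in place of $V$. Let $Q_{\rm p}$ be any of them with $a_1=0$, and $Q_{\rm a}$ any of them with $a_1=1$.

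If $F$ is nondecreasing, then so are $\omega\mapsto F(\omega P^0)$ and $\omega\mapsto\sum_i\omega_iF(\Gamma_i)$, by stochastic monotonicity. Apply this to $U-\omega v^0$ and to $\omega v^1-U$, and average over $\xi^+$. By (2), this gives the first two and the last two relations in

$$\omega v^0\sqsubseteq Q_{\rm p}\sqsubseteq\omega(v^0+\beta P^0w)\sqsubseteq\omega(v^1-\beta P^1w)\sqsubseteq Q_{\rm a}\sqsubseteq\omega v^1.\tag{8}$$

The middle relation holds because $z$ is nondecreasing.

Common upper and lower bounds for $\sqsubseteq$ are preserved by finite maxima and by limits. Hence the Bellman operator preserves (7). Since $w$ is nondecreasing, $U=\omega v^0$ satisfies (7), and value iteration shows that $V$ does too. Taking the two maxima in (8) gives $\omega z\sqsubseteq\Delta$, which proves (a).

**(c) ⇒ (d).** Let $K>2\max_{a,i}|r^a_i|/(1-\beta)$. Suppose the competitor is known to lie in absorbing states with active reward at least $K$. Then it is optimal never to activate arm 1, because a first activation at time $t$ loses at least $\beta^tK$, which exceeds any possible change in the remaining reward of arm 1. Likewise, if the competitor is absorbed with active reward at most $-K$, it is optimal always to activate arm 1.

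*Suppose $w_i>w_{i+1}$.* Take a competitor on $\{0,1,2\}$ that starts in state $1$, with $0$ and $2$ absorbing. Activation sends $1$ to $2$, and passivity sends $1$ to $0$. Its active rewards are $(-K',c,K)$, where

$$c=\frac{w_i+w_{i+1}}2-\frac{\beta K}{1-\beta}\le K,\qquad K'=\max(K,-c).$$

This arm is regular. Whichever arm is activated first is activated forever. Hence $\Delta(\omega)=\omega w-(w_i+w_{i+1})/2$, and $\Delta(e_i)>0>\Delta(e_{i+1})$.

*Suppose $z_i>z_{i+1}$.* Choose $0<\varepsilon<\beta/2$ so small that $\tilde z=z+\varepsilon\beta P^0w$ satisfies $\tilde z_i>\tilde z_{i+1}$. Take a competitor on $\{0,1,2,3\}$ with $0,2,3$ absorbing. Activation sends $1$ to $0$, and passivity sends $1$ to $2$. Its active rewards are $(-K,0,K,H)$ with $H\ge K$, and its initial belief is $(0,1-\varepsilon,0,\varepsilon)$.

If arm 1 is activated first, it is never activated again. If the competitor is activated first, then arm 1 is afterwards always active with probability $1-\varepsilon$, and never active otherwise. By (2),

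$$\Delta(\omega)=\omega\tilde z+\frac{(1-\varepsilon)\beta K}{1-\beta}-\varepsilon H .$$

Choose $H$ so that the constant term equals $-(\tilde z_i+\tilde z_{i+1})/2$. Since $(1-\varepsilon)\beta>\varepsilon$, this choice satisfies $H\ge K$ for large $K$. Again $\Delta(e_i)>0>\Delta(e_{i+1})$. ∎

### B. Proof of Theorem 2

Take $r^0=0$. The vector $w=\sum_{k\ge0}\beta^kP^k\delta$ is nondecreasing, and $z=\delta-\beta Pw$ is the vector in (4). The first assertion follows from Theorem 1.

Suppose $z_i>z_{i+1}$. Put $u=P(w-\varepsilon\beta Pw)$, $d=\delta_{i+1}-\delta_i\ge0$ and $D=u_{i+1}-u_i$. Fix $\varepsilon,\alpha\in(0,1)$ so small that $\beta(1-\alpha)D>d$. Let

$$\bar\omega=\alpha e_i+(1-\alpha)e_{i+1},\qquad C=\bar\omega u,$$

and choose $c$ with

$$\delta_{i+1}<c<\delta_{i+1}+\alpha\big(\beta(1-\alpha)D-d\big).\tag{9}$$

The competitor has states $0,1,2,3$ and starts in state $2$. Under both actions, $0$ and $3$ are absorbing and $1$ moves to $0$. State $2$ moves to $1$ with probability $\varepsilon$, and to $3$ otherwise. The active rewards $(-K_0,-K_1,c,K)$ are chosen as follows.

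- Take $K\ge\max(c,\|\delta\|_\infty)$ so large that the solution $K_1$ of $(1-\varepsilon)K/(1-\beta)-\varepsilon K_1=C$ satisfies $-K_1\le c$.
- Take $K_0\ge K_1$ with $\varepsilon K_0>2K/(1-\beta)$.

This is a birth–death sensing arm. By the choice of $K_0$, it is never activated once its belief puts mass at least $\varepsilon$ on state $0$.

At time 1 its belief is $(0,\varepsilon,0,1-\varepsilon)$, whatever was done at time 0. Let $W(\omega)$ be the optimal value at that time. Activating arm 1 leads to activating it forever. Activating the competitor leads to keeping it forever if state $3$ is seen, and to arm 1 forever otherwise. Thus

$$W(\omega)=\max\{\omega w,\;C+\varepsilon\beta\,\omega Pw\}.$$

At time 0,

$$\begin{aligned}\Delta(\omega)&=\omega\delta-c+\beta\Big[\sum_j\omega_jW(\Gamma_j)-W(\omega P)\Big]\\&=\omega\delta-c+\beta\Big[\sum_j\omega_j(u_j-C)^+-(\omega u-C)^+\Big].\end{aligned}$$

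By (9),

$$\Delta(\bar\omega)=\delta_{i+1}-\alpha d-c+\beta(1-\alpha)\alpha D>0>\delta_{i+1}-c=\Delta(e_{i+1}).$$

Since $\bar\omega\preceq_{\rm MLR}e_{i+1}$, this is a reversal. ∎

### C. Proof of Proposition 1

After a common shift and scaling of the active rewards, we may take $r^0=0$ and $\delta=(0,1)$. Put $x_i=P_{i1}$ and $Tx=x_0+\rho x$. The value of always activating is $w(x)=\sum_{t\ge0}\beta^tT^tx$, which is affine with slope $1/(1-\beta\rho)$.

Since $x_1<1$ and $\beta\rho>1/2$, we can fix a small $\alpha>0$ with

$$\bar x:=T(1-\alpha)\le1-\alpha,\qquad\mu:=\frac{(1-\alpha)\beta\rho}{1-\beta\rho}-1>0 .$$

Set $\gamma=(1-\beta)w(\bar x)\in[0,1]$ and $c=1+\alpha\mu/2$. Let $0<\varepsilon\le1/2$. In both constructions, $K$ is chosen last and is sufficiently large.

*System (i).* Arm 2 starts in state $2$. From there it moves to $1$ with probability $\varepsilon$ and otherwise stays. States $1$ and $0$ move to $0$. Its active rewards are $(-K,l,c)$, where $(1-\varepsilon)c+\varepsilon l=\gamma$.

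*System (ii).* Arm 2 starts in state $1$, from which it moves to the absorbing state $0$ with probability $\varepsilon$. Its active rewards are $(l,H)$, where $H>\max\{c,\,3+2/(1-\beta)\}$ and $(1-\varepsilon)H+\varepsilon l=\gamma$. Arm 3 starts in state $0$, is in state $1$ from time 1 on, and has active rewards $(c,K)$. From time 1 on, arm 3 is always activated. We omit its reward at those times and consider the contest of arms 1 and 2 for the other slot.

Call arm 2 *fresh* if it was known to be in its top state in the previous slot. It is fresh at time 1. When activated while fresh, it has expected reward $\gamma$ and remains fresh with probability $1-\varepsilon$.

Once arm 2 ceases to be fresh, it is never activated again. In (i), its belief then has mass at least $\varepsilon$ on the state with reward $-K$. In (ii), its mass on state $0$ is at least $2\varepsilon-\varepsilon^2\ge3\varepsilon/2$, so its expected reward is at most $(3-H)/2<-1/(1-\beta)$. Later slots earn at most $1$ each in conditional expectation, whereas always using arm 1 earns a nonnegative amount.

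In both systems, the value $U(x)$ with arm 2 fresh therefore satisfies

$$U(x)=\max\big\{w(x),\ \gamma+\beta[(1-\varepsilon)U(Tx)+\varepsilon w(Tx)]\big\}.\tag{10}$$

At time 0 the states of the competitors are known, and in (ii) the best pair containing arm 1 is $\{1,2\}$. So in both systems

$$\Delta(x)=x-c+\beta\big[(1-x)U(x_0)+xU(x_1)-U(Tx)\big].$$

The map $T$ sends $[0,\bar x]$ into itself. On this interval $w\le\gamma/(1-\beta)$, and (10) with $w\le U$ gives $U\le\max\{w,\gamma+\beta U\circ T\}$. Taking suprema yields $U(\bar x)\le\gamma/(1-\beta)=w(\bar x)$. Equation (10) also gives

$$U(x_1)\ge w(\bar x)+\frac{\alpha\rho}{1-\beta\rho},\qquad U(x_0)\ge\frac{\gamma}{1-\beta+\beta\varepsilon}.$$

The last bound tends to $w(\bar x)$ as $\varepsilon\to0$. Hence

$$\liminf_{\varepsilon\to0}\Delta(1-\alpha)\ge1-c+\alpha\mu=\alpha\mu/2>0,$$

whereas $\Delta(1)=1-c<0$. ∎

### D. Proof of Theorem 3

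Take the passive rewards to be zero. The expected active rewards are affine functions $f(x)$ and $g(y)$, with slopes $s_1,s_2\ge0$. Let $x_0\le x_1$ and $y_0\le y_1$ be the post-activation beliefs. Put $Tx=(1-x)x_0+xx_1$ and $Sy=(1-y)y_0+yy_1$. Then $V=\max(Q_1,Q_2)$ and $\Delta=Q_1-Q_2$, where

$$\begin{aligned}Q_1(x,y)&=f(x)+\beta[(1-x)V(x_0,Sy)+xV(x_1,Sy)],\\Q_2(x,y)&=g(y)+\beta[(1-y)V(Tx,y_0)+yV(Tx,y_1)].\end{aligned}$$

In each variable, $V$ is a supremum of uniformly bounded affine functions, so it is convex and Lipschitz. Since $Q_1$ is affine in $x$ and $Q_2$ is affine in $y$, the function $\Delta$ is concave in $x$ and convex in $y$.

By value iteration, $\Delta$ is jointly continuous in the beliefs and the parameters, including $\beta\in[0,1)$. Property (6) is preserved under limits and under exchange of the arms. We may therefore assume that

$$s_1>0,\qquad f(1)<g(1).$$

**Preliminaries.** For a function $\varphi$ on $[0,1]$, let

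$$J_T\varphi(x)=(1-x)\varphi(x_0)+x\varphi(x_1)-\varphi(Tx),$$

and define $J_S$ in the same way. Both operators vanish on affine functions. Put $G_i(y)=\Delta(i,y)$ for $i=0,1$. Since $V=Q_2+\Delta^+$,

$$G_i(y)=f(i)-g(y)-\beta J_S[\Delta^+(x_i,\cdot)](y).\tag{11}$$

Directly from the definitions,

$$\Delta(x,0)=f(x)-g(0)+\beta J_T[V(\cdot,y_0)](x).\tag{12}$$

Each $G_i$ is convex with $G_i(1)<0$. Thus $\{G_i<0\}$ is an interval containing $1$.

For convex Lipschitz $\varphi$, define

$$\kappa(\varphi)=\sup_{0\le x<1}\frac{(1-x)\varphi(0)+x\varphi(1)-\varphi(x)}{1-x}=\int_0^1\big(\varphi'(1-)-\varphi'(u)\big)\,du .$$

We have $\kappa(\varphi\circ T)\le\kappa(\varphi)$, because the left side is $\int_{x_0}^{x_1}(\varphi'(x_1-)-\varphi'(u))\,du$, or zero if $x_0=x_1$.

Let $k=\max_{j=0,1}\kappa(V(\cdot,y_j))$. Then $\kappa(Q_2(\cdot,y))\le\beta k$ for every $y$, and hence

$$\Delta(x,y)\le xG_1(y)+(1-x)\big(G_0(y)+\beta k\big).\tag{13}$$

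Steps 1–3 assume the following property, which is proved in Step 4.

**(H)** There is no $y$ with $G_0(y)>0>G_1(y)$.

**Step 1: Either $k=0$, or some $j$ satisfies $G_1(y_j)\ge0$ and $k\le-G_0(y_j)$.**

Suppose $k>0$, and let $j$ attain the maximum defining $k$. If $G_1(y_j)<0$, then $G_0(y_j)\le0$ by (H). So $V(\cdot,y_j)\ge Q_2(\cdot,y_j)$ with equality at both endpoints. This gives $k\le\kappa(Q_2(\cdot,y_j))\le\beta k$, a contradiction.

Hence $G_1(y_j)\ge0$. Now $V=Q_1+\Delta^-$, where $\Delta^-(\cdot,y_j)$ is nonnegative and vanishes at $1$. Therefore $0<k=\kappa(\Delta^-(\cdot,y_j))\le\Delta^-(0,y_j)$, as claimed.

**Step 2: $G_0$ is nonincreasing, and $\Delta(x,1)\le0$ for all $x$.**

Put $d=-G_0(1)=g(1)-f(0)>0$ and $\eta=\max_y(-G_0(y))-d\ge0$. We show that $\eta=0$. Step 1 gives $k\le d+\eta$, so (13) yields

$$\Delta(x,1)\le\eta\quad\text{for all }x.\tag{14}$$

Let $\psi=\Delta^+(x_0,\cdot)$. It is convex and nonnegative, and $\psi(1)\le\eta$.

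We claim that $\psi(y_0)\le s_2+\eta$. For this we may assume $\Delta(x_0,y_0)>0$. Then $V(\cdot,y_0)$ is affine on $[x_0,x_1]$, for one of two reasons.

- If $G_1(y_0)\ge0$, concavity gives $\Delta(\cdot,y_0)\ge0$ on $[x_0,1]$, so $V=Q_1$ there.
- If $G_1(y_0)<0$, then also $G_1(y_1)<0$, and $k=0$ by Step 1.

By (12), $\Delta(x_0,0)=f(x_0)-g(0)\le g(1)-g(0)=s_2$. Convexity of $\psi$ now proves the claim.

Since $Sy\le y_1\le1$, convexity also gives $\psi(y_1)\le\max\{\psi(Sy),\psi(1)\}\le\psi(Sy)+\eta$. Thus

$$J_S\psi(y)=(1-y)[\psi(y_0)-\psi(Sy)]+y[\psi(y_1)-\psi(Sy)]\le(1-y)s_2+\eta .$$

By (11),

$$-G_0(y)=d-(1-y)s_2+\beta J_S\psi(y)\le d+\beta\eta .$$

Hence $\eta\le\beta\eta$, and $\eta=0$. The convex function $G_0$ attains its minimum at $1$, so it is nonincreasing. The second assertion follows from (14).

**Step 3: Property (6) holds.**

Suppose $G_1(y)<0$. If $k=0$, then $G_0(y)+\beta k\le0$ by (H). If $k>0$, the index $j$ of Step 1 has $y_j<y$, and Step 2 gives $k\le-G_0(y_j)\le-G_0(y)$. In both cases, (13) shows that $\Delta(\cdot,y)\le0$.

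Now let $\Delta(x,y)>0$, $x'\ge x$ and $y'\le y$. Convexity in the second variable and $\Delta(x,1)\le0$ give $\Delta(x,y')>0$. By the previous paragraph, $G_1(y')\ge0$. Concavity in the first variable then gives $\Delta(x',y')\ge0$.

**Step 4: Property (H) holds.**

If $f(0)\le g(0)$, then $G_0$ is nonpositive at both endpoints, hence everywhere, and (H) follows.

Suppose $f(0)>g(0)$. At every discount factor, $G_i(0)>0>G_i(1)$ for $i=0,1$. So $G_i$ has a unique zero $t_i$, and is positive to its left and negative to its right. Property (H) says that $t_0\le t_1$.

These zeros depend continuously on the discount factor. At discount factor zero, $t_0<t_1$ because $s_1>0$. It therefore suffices to exclude $t_0=t_1=t$ at every $\beta\in(0,1)$.

Suppose this equality holds. Then (H) holds at this $\beta$, and Step 1 gives $k=0$, because $G_0$ and $G_1$ have the same sign everywhere. By (13) and concavity, $\Delta(x,y)=(1-x)G_0(y)+xG_1(y)$. In particular, $\Delta^+(x,y)=\Delta(x,y)\mathbf 1\{y<t\}$.

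Put $D=G_1-G_0$, $\tilde D(y)=D(y)\mathbf 1\{y<t\}$ and $\theta=\beta(x_1-x_0)\in[0,1)$. Subtracting the two equations (11) gives

$$D(y)=s_1-\theta J_S\tilde D(y)=h(y)+\theta\tilde D(Sy),$$

where $h(y)=s_1-\theta[(1-y)\tilde D(y_0)+y\tilde D(y_1)]$. Iterating,

$$D(y)=\sum_{0\le n<\nu(y)}\theta^nh(S^ny),\qquad\nu(y)=\inf\{n\ge1:S^ny\ge t\}.\tag{15}$$

We show that $D(t)>0$, which contradicts $G_0(t)=G_1(t)=0$.

- *Case $y_1<t$.* Here $\nu\equiv\infty$, so $D$ is affine. Also $\tilde D=D$ on $[y_0,y_1]$. Hence $J_S\tilde D=0$ and $D\equiv s_1>0$.
- *Case $y_1\ge t$ and $\tilde D(y_0)\le0$.* Here $h\ge s_1$, and (15) gives $D(t)>0$.
- *Case $y_1\ge t$ and $\tilde D(y_0)>0$.* Here $y_0<t$ and $h$ is nondecreasing. By (15) at $y_0$, some iterate $\zeta=S^my_0<t$ has $h(\zeta)>0$. Since $Sy_0\ge y_0$ and $S$ is nondecreasing, $S\zeta\ge\zeta$. Hence $S^nt\ge\zeta$ and $h(S^nt)>0$ for every $n\ge0$. By (15), $D(t)>0$.

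This proves (H), and hence (6). The switching curve is

$$\vartheta(x)=\sup\{y:\Delta(\tilde x,y)>0\text{ for some }\tilde x\le x\},$$

with $\sup\emptyset=0$. ∎
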